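# The Complex-Discount Model of Options

Claude

*Autonomous unpublished manuscript*

## Abstract

An option model that is to serve many tasks must say something about how long the option runs. The expected length is too little when tasks have deadlines, and the full distribution takes one number per time-step. We introduce the Complex-Discount Model (CDM), which stores an option's exit probabilities and its multi-time model at a fixed set of complex discount factors. The CDM composes exactly through hierarchies of Markov options. We prove that for horizon $H$, one set of $O(\varepsilon^{-2}\log^7(H/\varepsilon))$ discounts suffices to plan within $\varepsilon V_{\max}$ of optimal, where $V_{\max}$ bounds the discounted value at half-life $H$. This holds for every finite MDP with nonnegative rewards, every finite set of options, and every nonincreasing time preference that ends at $H$. Deadlines are not relaxed, the optimum is over policies that watch the clock, and the number of option calls is unrestricted. The factor $\varepsilon^{-2}$ is optimal up to logarithms among models made of expectations, provided $\varepsilon\ge H^{-1/2}$. We also prove that a model made of moments and ordinary discount factors needs about $H/2$ numbers, even for constant accuracy.

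## 1 Introduction

Options let an agent plan in jumps [Sutton *et al.*, 1999]. To do so, it needs a model of where each option ends, what it earns, and how long it takes. Abel *et al.* [2019] asked how much of the last is needed. They observed that the joint law of exit state and duration has a parameter for every time-step, and proposed the Expected-Length Model (ELM), which keeps only the exit probabilities and the mean duration. They bounded its error in goal-based problems in terms of the variance of the duration, and conjectured that a related model would serve in richer settings.

For a single geometric discount known in advance, one number per exit already gives the exact transition model. The question is hard when the model must outlive the task. The same option may be used today with a deadline and tomorrow with a hyperbolic discount, and the best policy then depends on the clock. We would like a model with three properties:

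- It is much smaller than the table of all durations.
- It composes, so that the model of a high-level option is computed without loss from the models of its parts.
- It supports near-optimal control under any such time preference, however many options are called.

The third property is the main obstacle. Errors that are small for one call normally add up over calls, and a single time-step can decide whether a deadline is met.

This paper shows that the three properties can be had together when rewards are nonnegative and delay never helps. It is enough to evaluate the usual multi-time model at polylogarithmically many *complex* discount factors. The main step is a transfer principle. If a set of discounts predicts the deadline probabilities of a single call to within $\eta$, then it supports optimal control of a whole episode to within $O(\eta\log^2(H/\eta))$. The policy that achieves this plans in any model consistent with the stored numbers, and runs that plan with its clock set ahead.

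We also prove two lower bounds. The first shows that the dependence on accuracy is nearly optimal. The second shows that the natural refinements of ELM cannot succeed. Adding higher moments, or multi-time models at ordinary discounts, saves at most a factor of about two over the full table.

## 2 Background

We consider a finite Markov Decision Process (MDP) with bounded rewards and a finite set of options. An option $\langle I,\beta,\pi\rangle$ has an initiation set, a termination rule and a policy. Every state has at least one available option. A call lasts $K\ge1$ steps, collects rewards $r_1,r_2,\dots$, and may never end. Planning depends on the options only through the following data.

**Definition 1** (SMDP): *A semi-MDP $M$ specifies, for each state $s$ and available option $o$:*

1. *exit probabilities $P(s'\mid s,o)$, whose missing mass is the probability of never terminating;*
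2. *for each possible exit $s'$, the conditional law of $K$ on $\{1,2,\dots\}$;*
3. *a bounded reward profile $\rho(k\mid s,o)$ for $k\ge0$. For an option in an MDP, $\rho(k\mid s,o)=\mathbb E[r_{k+1}\mathbf 1\{k<K\}]$.*

**Definition 2** (Multi-Time Model [Precup and Sutton, 1998]): *For a discount $z$, let $\varphi_z(s,o,s')=\mathbb E[z^K\mid s,o,s']$, and*
$$T_z(s'\mid s,o)=P(s'\mid s,o)\,\varphi_z(s,o,s'),\qquad R_z(s,o)=\sum_{k\ge0}z^k\rho(k\mid s,o).$$

Fix an integer horizon $H\ge4$.

**Definition 3** (Time Preference): *A time preference is a function $g:\{0,1,\dots\}\to[0,1]$ with $g(t)=0$ for $t\ge H$. A reward received at time $t$ has weight $g(t)$.*

A call begun at time $t$ is worth $\bar r(s,o,t)=\sum_k g(t+k)\rho(k\mid s,o)$. The value $V^\pi(s,t)$ of a policy over options is the expected sum of these amounts. The optimal value is zero for $t\ge H$, and otherwise
$$V^*(s,t)=\max_o\Big[\bar r(s,o,t)+\sum_{s'}P(s'\mid s,o)\,\mathbb E\big[V^*(s',t+K)\mid s,o,s'\big]\Big].\tag{1}$$

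Throughout, $\gamma=2^{-1/H}$, and $V^*_\gamma$ is the optimal $\gamma$-discounted value over options. Errors are measured against a known bound $V_{\max}\ge\|V_\gamma^*\|_\infty$. In a goal-based problem with one unit reward we may take $V_{\max}=1$. In general we may take $V_{\max}=2HR_{\max}$.

## 3 The Complex-Discount Model of Options

We first define the model and explain why it should work, and then state the guarantees.

### 3.1 Main Idea

Definition 2 makes sense for every complex $z$ with $|z|<1$. The modulus of $z$ sets how far ahead the model looks. Its argument sets how finely the model tells nearby durations apart.

**Definition 4** (Complex-Discount Model): *For a finite subset $\Omega$ of the open unit disc, the CDM of $o$ at $s$ consists of the probabilities $P(s'\mid s,o)$ and the numbers $\varphi_z(s,o,s')$ and $R_z(s,o)$ for $z\in\Omega$.*

The set $\Omega$ will depend only on the horizon and the accuracy. To plan, the agent finds any SMDP $\hat M$ that fits the stored numbers and solves (1) in $\hat M$, obtaining $\hat V$. It then acts as follows.

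**Definition 5** (Fast-Clock Policy): *For $\theta>0$, let*
$$\Phi(s,t)=\max_{0\le D<3H}\big[\hat V(s,t+D)+\theta\ln(1+D)\big],\tag{2}$$
*where $D$ is an integer. In state $s$ at time $t$, the fast-clock policy takes a maximizing $D$ and calls an option that is optimal in $\hat M$ at $(s,t+D)$.*

### 3.2 Intuition

**Example 1.** *One option reaches the goal in exactly $L\le H$ steps. Another takes $L-1$ or $L+1$ steps with equal probability.*

The two options have the same ELM, but they meet the deadline $L$ with probabilities $1$ and $1/2$. Their values of $\varphi_z$ differ by $z^{L-1}(1-z)^2/2$. This is at most $2/L^2$ for every $z\in[0,1]$, yet it is of constant size at $z=-\gamma$. A phase sees what a decay rate blurs.

**Example 2.** *One option always takes one step. Another takes two steps with probability $\eta$, and one step otherwise.*

All their deadline probabilities agree to within $\eta$. Yet $L$ consecutive calls finish by time $L$ with probabilities $1$ and $(1-\eta)^L$. Accuracy for one call is therefore not enough.

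Agreement on $\Omega$ is a stronger property, because it is inherited by sums of durations. This already handles policies that ignore the clock. Policies that watch the clock can exploit differences after every call, and the margin $D$ in (2) is there to absorb those differences.

The analysis shows that the margin is cheap to maintain. Two laws that agree on $\Omega$ can differ at resolution $w$ only if they are spread over many intervals of length $w$. If the value is flat on most of those intervals, the agent can enlarge its margin at almost no cost. If it is steep, the call contributes a large variance to the value. Both effects have a small total over an episode: the logarithm of the margin is at most $\ln 3H$, and the total variance of the value is bounded.

### 3.3 Obtaining the Model

**Estimation.** Every entry of the CDM is an expectation over rollouts. Like ELM, it can be kept as a list of running averages. Our guarantee tolerates errors of order $\varepsilon/(H\log(H/\varepsilon))$ in the entries, so each complex number needs $O(\log(H/\varepsilon))$ bits.

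**Computation.** Let $o$ be a Markov option whose policy chooses among lower-level options $a$. The equations of Sutton *et al.* [1999] are identities between power series in the discount, so they hold for complex $z$:
$$T_z(s'\mid s,o)=\sum_{a,x}\pi(a\mid s)\,T_z(x\mid s,a)\big[\beta(x)\mathbf 1\{x=s'\}+(1-\beta(x))T_z(s'\mid x,o)\big],$$
$$R_z(s,o)=\sum_a\pi(a\mid s)\Big[R_z(s,a)+\sum_xT_z(x\mid s,a)(1-\beta(x))R_z(x,o)\Big].$$
Their solutions are unique, since $\sum_x|T_z(x\mid s,a)|\le|z|<1$. The exit probabilities are the least nonnegative solution of the first equation at $z=1$. Thus the CDM of $o$ is determined exactly by the CDMs of its parts, and the number of entries per exit is the same at every depth.

### 3.4 Analysis

We make two assumptions, which together say that delay never helps.

**Assumption 1.** *Rewards are nonnegative.*

**Assumption 2.** *The time preference is nonincreasing.*

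Assumption 2 covers hard and soft deadlines, finite-horizon total reward, and geometric or hyperbolic discounting cut off at $H$. Nothing is assumed about the durations. Proofs are in the appendix.

**Definition 6** (Resolving Set): *Let $0<\eta<1$ and $A\ge1$. A finite set $\Omega\subset\{z:|z|\le\gamma\}$ containing $\gamma$ is $(\eta,A)$-resolving if, for each integer $0\le x\le2H$, there are coefficients with $\sum_z|c_{x,z}|\le A$ and*
$$\Big|\mathbf 1\{k\le x\}-\sum_{z\in\Omega}c_{x,z}z^k\Big|\le\eta\gamma^k\qquad\text{for all integers }k\ge0.$$

For such a set, every bounded real sequence $\nu$ and every $0\le x\le 2H$ satisfy
$$\Big|\sum_{k=0}^x\nu(k)\Big|\le\eta\sum_{k\ge0}\gamma^k|\nu(k)|+A\max_{z\in\Omega}\Big|\sum_{k\ge0}\nu(k)z^k\Big|.\tag{3}$$

**Lemma 1.** *For every $\eta\in(0,1)$ there is an $(\eta,A)$-resolving set with $|\Omega|=O(\eta^{-2}\log^3(H/\eta))$ and $A=O(\log(H/\eta))$. All its points other than $\gamma$ have modulus $\gamma^2$.*

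For the next three lemmas, fix any $(\eta,A)$-resolving set $\Omega$ and a tolerance $\delta\ge0$. Put
$$\ell=\lceil\log_2(H/\eta)\rceil,\quad n=\frac1{32\ell\eta},\quad\theta=\frac{36000}{n},\quad\kappa=\frac{17\log_2H}{n},\quad\zeta=2^{-\ell}+2A\delta.$$
We take $\eta$ small enough that $\kappa\le1/4$. In particular $n\ge8$.

In Lemmas 2 and 3, $X$ and $Y$ are positive integer random variables with $|\mathbb Ez^X-\mathbb Ez^Y|\le\delta$ for all $z\in\Omega$. They stand for the true and the modeled duration.

For an integer $1\le w\le H$, cut $\{1,\dots,H\}$ into consecutive *cells* of $w$ integers, the last possibly shorter. Define
$$\Gamma_w(\sigma)=\Pr(X>H)+\sum_{\text{cells }J}\min\{\sigma,\Pr(X\in J)\},\qquad\sigma_w=\max\{\sigma\ge0:\Gamma_w(\sigma)\ge n\sigma\}.$$
Roughly, $n\sigma_w$ is the mass of $X$ that is spread over at least $n$ cells or lies beyond the horizon. With $\tau_w=\sigma_w+\zeta$, continuity and maximality give
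$$\Gamma_w(\sigma_w)=n\sigma_w,\qquad\Gamma_w(\tau_w)\le n\tau_w.\tag{4}$$

**Lemma 2.** *At each resolution, the two durations differ by no more than the spread of the true one.*

*Precisely, for each $1\le w\le H$ there is a random variable $Z\in\{0,\dots,w-1\}$, independent of $X$ and $Y$, such that*
$$|\Pr(X+Z\le x)-\Pr(Y+Z\le x)|\le\tau_w\qquad\text{for all }x\le2H.$$

**Lemma 3.** *Adjusting the margin absorbs the error of one call, apart from a small multiple of the variance.*

*Precisely, let $v:\mathbb Z\to[0,1]$ be nonincreasing, with $v(x)=0$ for $x\ge H$. Let*
$$u(x)=\max_{1\le d\le3H}\big[v(x+d-1)+\theta\ln d\big].$$
*Then for every integer $1\le d\le H$ and every real $c$,*
$$\mathbb E\,u(X)\ge\mathbb E\,v(Y+d-1)+\theta\ln d-\kappa\,\mathbb E(u(X)-c)^2-1500\zeta.$$

Say that two SMDPs on the same states and options are *$\delta$-close* if, for all $s$, $o$ and $z\in\Omega$:

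- their exit probabilities are within $\delta$ in $\ell_1$ norm;
- their values of $\varphi_z$ are within $\delta$ at each exit that is possible in both;
- their values of $R_z$ are within $\delta$.

**Lemma 4.** *Errors accumulate only polylogarithmically over an episode.*

*Precisely, under Assumptions 1 and 2, let $M$ and $\hat M$ be $\delta$-close, each with optimal $\gamma$-discounted value at most $1/2$. Let $\pi$ be the fast-clock policy of $\hat M$. Then its value in $M$ satisfies, for all $s$ and $t$,*
$$V^\pi(s,t)\ge\hat V(s,t)-C\big(\eta\log^2(H/\eta)+AH\delta\big),$$
*where $C$ is an absolute constant.*

These lemmas give our main result.

**Theorem 1.** *One small set of complex discounts supports near-optimal planning for all tasks satisfying Assumptions 1 and 2.*

*Precisely, for all $H\ge4$ and $0<\varepsilon\le1/2$, there are a set $\Omega$ and a tolerance $\delta_0$, depending only on $H$ and $\varepsilon$, with*
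$$|\Omega|=O\big(\varepsilon^{-2}\log^7(H/\varepsilon)\big),\qquad\delta_0=\Theta\Big(\frac{\varepsilon}{H\log(H/\varepsilon)}\Big),$$
*and a planner with the following property. The planner is given $V_{\max}$, a nonincreasing time preference, and the CDM of an SMDP with nonnegative rewards. Each stored exit distribution may be off by $\delta_0$ in $\ell_1$ norm, each $\varphi_z$ by $\delta_0$, and each $R_z$ by $\delta_0V_{\max}$. In time polynomial in $H$ and the size of its input, it returns an estimate $\hat V$ and a deterministic policy $\pi$ such that, for all $s$ and $t$,*
$$|\hat V(s,t)-V^*(s,t)|\le\varepsilon V_{\max},\qquad V^\pi(s,t)\ge V^*(s,t)-\varepsilon V_{\max}.$$

**Remark 1.** *The size of $\Omega$ does not depend on the number of states, options or calls. By Section 3.3, the options may be the top level of a hierarchy of Markov options of any depth.*

We now turn to lower bounds. Say that real functions $f_1,\dots,f_m$ *determine deadlines to within $\varepsilon$* if any two duration laws on $\{1,\dots,H\}$ with the same expectations $\mathbb Ef_i(K)$ have distribution functions within $\varepsilon$ of each other.

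A model that describes durations by such expectations needs this property in order to plan. If an option is followed by a unit reward, its value under $g(t)=\mathbf 1\{t\le x\}$ is $\Pr(K\le x)$. Suppose two indistinguishable laws differ by $\Delta$ at $x$, and offer an alternative whose value is halfway between them. Every planner then loses at least $\Delta/4$ under one of the two laws.

**Theorem 2.** *Suppose $f_1,\dots,f_m$ determine deadlines to within $\varepsilon<1/4$.*

*(a) If $\varepsilon\ge H^{-1/2}$, then $m+1\ge c\,\dfrac{\log H}{\varepsilon^2\log(1/\varepsilon)}$ for an absolute constant $c>0$.*

*(b) Suppose the statistics are moments and ordinary discounts. That is, $1,f_1,\dots,f_m$ are the functions $k^a\lambda^k$, where $\lambda$ ranges over a finite set of positive reals and $a$ over the integers $0\le a<m_\lambda$. Then $m\ge(H-3)/2$.*

Part (b) holds even if the statistics are known exactly. At constant accuracy, ordinary discounts therefore need linearly many entries where complex discounts need polylogarithmically many.

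**Remark 2.** *Assumption 2 cannot be dropped. If $m<H-2$, some nonzero vector on $\{1,\dots,H-1\}$ is orthogonal to $1,f_1,\dots,f_m$. Its normalized positive and negative parts are indistinguishable laws with disjoint supports. Taking $g$ to be the indicator of one support gives them values $1$ and $0$.*

## 4 Related Work

The closest work is that of Abel *et al.* [2019], developed further in Abel's thesis [2022]. Their bound concerns geometric discounting in goal-based problems, and it weakens as durations become more variable. General bounds for approximate option models follow from the simulation lemma, whose sharp form is due to Lobel and Parr [2024]. Those bounds scale the error of one call by the horizon. Example 2 shows that this is unavoidable if only per-call accuracy is known.

Several ordinary discounts have been used to represent hyperbolic values [Fedus *et al.*, 2019] and the timing of rewards [Tano *et al.*, 2020]. Theorem 2(b) limits what such codes can say about exact deadlines. Complex discounts were introduced into temporal-difference learning by De Asis *et al.* [2018] to predict periodic signals, and Farahmand [2019] studies characteristic functions of the return. Rowland *et al.* [2019] and Marthe *et al.* [2023] show that the expectations that dynamic programming propagates exactly are essentially moments and exponential moments. Theorem 1 shows that for durations, a small family of this kind suffices for clock-dependent control, provided its exponents are complex.

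In stochastic optimization, Li and Deshpande [2011] approximate a utility by a short sum of complex exponentials, which is the idea behind Definition 6. They treat non-adaptive solutions and smooth out hard thresholds. Li and Yuan [2013] handle adaptive policies by discretizing distributions, with the capacity relaxed by a factor $1+\varepsilon$. Cohen *et al.* [2022] compress a single duration law in Kolmogorov distance. We know of no earlier composable model of polylogarithmic size with a guarantee for adaptive control under exact deadlines.

Several of our tools are standard. Lemma 1 is Maurey's sampling argument [Pisier, 1981] applied to a Fourier series. Lin and Tong [2022] sample such a series to estimate distribution functions. Lemma 2 is related to null-space arguments in compressed sensing [Cohen *et al.*, 2009]. Equation (2) is a sup-convolution [Lasry and Lions, 1986], and perturbing a value function to compare control problems follows Krylov [2000]. Javeed and Milz [2026] use that approach for sampled noise laws. Summing variances along a trajectory follows Azar *et al.* [2013]. Theorem 2(a) applies a rank bound of Alon [2009], and part (b) adapts a zero-counting argument of Borwein [1990]. The main new steps are Lemmas 2–4.

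## 5 Conclusion

An option's timing can be stored in polylogarithmically many numbers per exit. These numbers compose exactly, and with nonnegative rewards they support near-optimal planning under every nonincreasing time preference up to the horizon. Moments and ordinary discounts cannot do this.

The result is asymptotic. Our constants and logarithmic factors are large, and we report no experiments. The right power of $\log H$ at constant accuracy lies between one and seven. The model is small, but our planner takes time polynomial in $H$, and we claim no improvement in sample complexity. Planning directly from the stored numbers, without first reconstructing duration laws, is a natural next problem.

## A Proofs

We write $\mathbb E[\xi;E]$ for $\mathbb E[\xi\mathbf 1_E]$.

### A.1 Proof of Lemma 1

Let $r=\gamma^2$, $Q=H\lceil\log_2(32/\eta)\rceil$ and $\omega=e^{2\pi i/Q}$. Let $h$ be the $Q$-periodic function on $\mathbb Z$ that equals $r^{-y}$ for $-2H\le y\le0$ and vanishes on the rest of the period. It takes values in $[0,1]$, and its total variation over a period is $2$.

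Write $h(y)=\sum_jh_j\omega^{jy}$ with $-Q/2<j\le Q/2$. Then $|h_0|\le1$. For $j\ne0$, summation by parts gives
$$|h_j|\le\frac{2}{Q|1-\omega^j|}\le\frac1{2|j|}.$$
Hence $\Lambda=\sum_j|h_j|\le2+\ln Q$.

Draw $j_1,\dots,j_m$ independently with probabilities $|h_j|/\Lambda$, and set
$$p(y)=\frac\Lambda m\sum_{l=1}^m\frac{h_{j_l}}{|h_{j_l}|}\,\omega^{j_ly}.$$
Then $\mathbb Ep(y)=h(y)$. Hoeffding's inequality for the real and imaginary parts gives
$$\Pr(|p(y)-h(y)|>\xi)\le4e^{-m\xi^2/(4\Lambda^2)}.$$
Take $\xi=\eta/32$ and $m=\lceil4\Lambda^2\xi^{-2}\ln(8Q)\rceil$. By a union bound over one period, $\|p-h\|_\infty\le\xi$ with probability at least $1/2$. Fix such a draw, and let $\Omega=\{\gamma\}\cup\{r\omega^{j_l}:l\le m\}$.

For $0\le x\le2H$, the function $k\mapsto r^{k-x}p(k-x)$ is a combination of the functions $z^k$ with $z\in\Omega$. Its coefficients have total modulus at most $\Lambda r^{-2H}=16\Lambda$. It differs from $r^{k-x}h(k-x)$ by at most $16\xi r^k\le\eta\gamma^k/2$.

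For $k\ge0$ with $k-x<Q-2H$, we have $r^{k-x}h(k-x)=\mathbf 1\{k\le x\}$. For larger $k$ the indicator is zero, and
$$0\le r^{k-x}h(k-x)\le\gamma^{k-x}\gamma^{Q-2H}\le16\cdot2^{-Q/H}\gamma^k\le\eta\gamma^k/2.$$
Adding the two errors proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $b=\lceil w/\ell\rceil$. Let $Z_i$ be a sum of $i$ independent uniform variables on $\{0,\dots,b-1\}$, and take $Z=Z_\ell$. Then $Z\le\ell(b-1)\le w-1$. Put
$$M_i(x)=\Pr(X+Z_i\le x)-\Pr(Y+Z_i\le x),\qquad m_i=\max_{x\le2H}|M_i(x)|.$$
Since $M_i(x)$ is the average of $M_{i-1}(x),\dots,M_{i-1}(x-b+1)$, we have $1\ge m_0\ge\dots\ge m_\ell$.

If $m_\ell\le\zeta$ we are done. Otherwise $m_\ell>2^{-\ell}$, so some $1\le i\le\ell$ has $m_{i-1}\le2m_i$. Also $m_i>2A\delta$.

Let $\nu(x)=M_i(x)-M_i(x-1)$. For every $x$ we have $\nu(x)\le\Pr(X+Z_i=x)$. For $x\le2H$ we also have
$$\nu(x)=\frac{M_{i-1}(x)-M_{i-1}(x-b)}b\le\frac{4\ell m_i}w.$$
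Because $X\le H$ implies $X+Z_i\le2H$, these two bounds give, for every $x$,
$$\nu^+(x)\le\Pr(X>H,\,X+Z_i=x)+\sum_J\min\Big\{\frac{4\ell m_i}w,\ \Pr(X\in J,\,X+Z_i=x)\Big\}.$$
Each cell $J$ contributes at fewer than $2w$ values of $x$. Hence $\sum_x\nu^+(x)\le\Gamma_w(8\ell m_i)$.

The sequence $\nu$ sums to zero, so $\|\nu\|_1=2\sum_x\nu^+(x)$. Its generating function is $(\mathbb Ez^X-\mathbb Ez^Y)\,\mathbb Ez^{Z_i}$, which has modulus at most $\delta$ on $\Omega$. By (3),
$$m_i\le2\eta\,\Gamma_w(8\ell m_i)+A\delta.$$
Since $A\delta<m_i/2$, we obtain $\Gamma_w(8\ell m_i)\ge m_i/(4\eta)=n\cdot8\ell m_i$. By the definition of $\sigma_w$, this gives $m_\ell\le8\ell m_i\le\sigma_w$. ∎

### A.3 Proof of Lemma 3

The function $u$ is nonincreasing, with values in $[\theta\ln3H,\ \theta\ln3H+1]$. Fix $d$ and $c$, and write
$$a(y)=v(y+d-1)+\theta\ln d,\qquad\mathcal V=\mathbb E(u(X)-c)^2.$$
Let $W$ be the largest power of two not exceeding $\max\{1,d/1000\}$. Then $d/W<2000$ and $W\le H/4$. Below, $w$ ranges over the powers of two up to $W$.

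Couple $X$ and $Y$ by applying their quantile functions to the same uniform variable. Let $j$ be $Y-X$ clipped to the interval $[-(2W-2),\,2W-2]$. If $W=1$ then $j=0$, and otherwise $W/d\le1/1000$. In both cases $|j|\le d/500$.

**Step 1: the size of $j$.** Under this coupling,
$$\Pr(X\le x,\ Y\ge x+w)=\big(\Pr(X\le x)-\Pr(Y\le x+w-1)\big)^+,$$
and likewise with $X$ and $Y$ exchanged. Applying Lemma 2 at the point $x+w-1$ gives
$$\Pr(X\le x,\ Y\ge x+w)\le\tau_w,\quad\Pr(Y\le x,\ X\ge x+w)\le\tau_w\qquad(x\le2H-w+1).\tag{5}$$

Suppose $X$ lies in the width-$w$ cell that starts at $x_0$, and $|X-Y|\ge2w-1$. Then either $X\le x_0+w-1$ and $Y\ge x_0+2w-1$, or $Y\le x_0-w$ and $X\ge x_0$. By (5) and (4),
$$\Pr(X\le H,\ |X-Y|\ge2w-1)\le\sum_J\min\{2\tau_w,\Pr(X\in J)\}\le2n\tau_w.\tag{6}$$

If $j\ne0$, the largest $w$ with $2w-1\le|j|$ satisfies $w<W$ and $|j|<4w$. Therefore
$$\mathbb E[j^2;X\le H]\le32n\sum_{w<W}w^2\tau_w.\tag{7}$$

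**Step 2: the mean of $j$.** We show that
$$|\mathbb E[j;X\le H]|\le39Wn\tau_W.\tag{8}$$
Call the pair $(X,Y)$ *near* if $|X-Y|\le2W-2$, and *far* otherwise. By (6), far pairs contribute at most $4Wn\tau_W$.

For near pairs, take $Z$ from Lemma 2 at width $W$, and define
$$\xi_y=\Pr(X+Z\le y\mid X)-\Pr(Y+Z\le y\mid Y).$$
Then $|\xi_y|\le1$, $\sum_y\xi_y=Y-X$ and $\sum_y|\xi_y|=|Y-X|$. Near pairs thus contribute $\sum_yN_y$, where $N_y=\mathbb E[\xi_y;\text{near},X\le H]$.

For a near pair, $\xi_y\ne0$ forces $|X-y|<3W$. Hence
$$|N_y|\le p_y:=\Pr(X\le H,\ |X-y|<3W),$$
and we need only consider $y<H+3W$.

For these $y$, Lemma 2 gives $|\mathbb E\xi_y|\le\tau_W$. A far pair with $X\le x<Y$ has $Y\ge x+W$ or $X\le x+1-W$. By (5), such pairs have probability at most $2\tau_W$ for each $x\le y$. The same holds with $X$ and $Y$ exchanged. Averaging over $x=y-Z$ gives $|\mathbb E[\xi_y;\text{far}]|\le4\tau_W$. Consequently
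$$|N_y|\le\min\{5\tau_W,p_y\}+\mathbb E[|\xi_y|;\text{near},X>H].$$

Each cell of width $W$ meets the interval $(y-3W,y+3W)$ for at most $7W$ values of $y$. Summing over $y$ and using (4),
$$\sum_y|N_y|\le35W\sum_J\min\{\tau_W,\Pr(X\in J)\}+2W\Pr(X>H)\le35Wn\tau_W.$$
This proves (8).

**Step 3: charging the discrepancy to the margin.** Define the nonnegative *gain*
$$e(x)=\max_{0\le h\le d}\Big[\frac{\theta h}{3d}-\big(u(x-h)-u(x)\big)\Big]\quad(x\le H),\qquad e(x)=\theta\quad(x>H),$$
where $h$ is an integer. Let $\mathcal G=\mathbb E\,e(X)$. We claim that
$$u(X)\ge a(X+j)+e(X)+\theta\Big(\frac jd-\frac{j^2}{d^2}\Big)\mathbf 1\{X\le H\}.\tag{9}$$

If $X>H$, then $u(X)=\theta\ln3H$ and $a(X+j)=\theta\ln d\le\theta\ln H$, so (9) holds.

If $X\le H$, let $h$ attain $e(X)$. The integer $d+j+h$ lies in $[1,3d]$, so it is admissible in the definition of $u(X-h)$. Therefore
$$u(X-h)\ge a(X+j)+\theta\ln\Big(1+\frac jd\Big)+\theta\ln\Big(1+\frac h{d+j}\Big).$$
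The first logarithm is at least $j/d-j^2/d^2$. The second is at least $h/(d+j+h)\ge h/(3d)$. Subtracting $u(X-h)-u(X)$ from both sides gives (9).

Next, since $a$ is nonincreasing,
$$a(Y)-a(X+j)\le\sum_y\big(a(y)-a(y+1)\big)\mathbf 1\{Y\le y<X+j\}.$$
The event in the indicator forces $j=-(2W-2)$, and hence $X\ge y+W$. The differences $a(y)-a(y+1)$ sum to at most $1$ and vanish for $y\ge H$. So (5) gives $\mathbb Ea(X+j)\ge\mathbb Ea(Y)-\tau_W$.

Take expectations in (9) and use (7) and (8). The term linear in $j$ costs at most $0.039\,\theta n\tau_W$, because it vanishes if $W=1$ and $W/d\le1/1000$ otherwise. Now substitute $\tau_w=\sigma_w+\zeta$ and recall that $\theta n=36000$. This yields
$$\mathbb Eu(X)-\mathbb Ea(Y)\ge\mathcal G-0.04\,\theta n\sigma_W-32\sum_{w<W}\theta n\sigma_w\frac{w^2}{d^2}-1500\zeta.\tag{10}$$

For each $w$, choose a measure $\mu_w$ that is dominated by the law of $X$, agrees with that law beyond $H$, and gives each width-$w$ cell $J$ the mass $\min\{\sigma_w,\Pr(X\in J)\}$. By (4), its total mass is $n\sigma_w$.

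**Step 4: the largest scale.** Call $x\in\{1,\dots,H\}$ *steep* if $u(x-d)-u(x)>\theta/6$. Every other positive $x$ has $e(x)\ge\theta/6$.

Cover the steep points greedily from the left by intervals of $d$ integers, each starting at a steep point. The starting points are at least $d$ apart, so the corresponding drops of $u$ do not overlap. There are therefore at most $6/\theta$ intervals. Each meets at most $2002$ cells of width $W$. The steep points thus have $\mu_W$-mass at most $12012\,\sigma_W/\theta\le n\sigma_W/2$. It follows that
$$\theta n\sigma_W\le12\,\mathcal G.\tag{11}$$

**Step 5: the smaller scales.** Fix $w<W$, and let $\alpha=\theta w/(6d)$. Let $B$ be the set of $x\in\{1,\dots,H\}$ with
$$u(x-w)-u(x)>\alpha\qquad\text{and}\qquad|u(x)-c|\le\alpha n/16.$$

Cover $B$ greedily from the left by intervals of $w$ integers. Between consecutive starting points, $u$ drops by more than $\alpha$. There are therefore at most $n/8+1$ intervals, and each meets at most two cells of width $w$. Hence $\mu_w(B)\le(n/4+2)\sigma_w\le n\sigma_w/2$.

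Every positive $x\notin B$ has $e(x)\ge\alpha$ or $|u(x)-c|>\alpha n/16$. By Markov's inequality,
$$\frac{n\sigma_w}2\le\frac{\mathcal G}\alpha+\frac{256\,\mathcal V}{\alpha^2n^2}.$$
Multiplying by $2\theta w^2/d^2$ gives
$$\theta n\sigma_w\frac{w^2}{d^2}\le\frac{12w}d\,\mathcal G+\frac{18432}{\theta n^2}\,\mathcal V.\tag{12}$$

There are at most $\log_2H$ scales $w<W$, and $\sum_{w<W}w/d\le1/1000$. Substituting (11) and (12) into (10),
$$\mathbb Eu(X)-\mathbb Ea(Y)\ge(1-0.48-0.384)\,\mathcal G-\frac{17\log_2H}n\,\mathcal V-1500\zeta.$$
Since $\mathcal G\ge0$, the lemma follows. ∎

### A.4 Proof of Lemma 4

Backward induction in (1) shows that $\hat V(s,t)$ is nonnegative and nonincreasing in $t$. Since $g(t)\le2\gamma^t$, it also shows that $\hat V(s,t)\le2\gamma^t\hat V^*_\gamma(s)\le1$. Thus $U=\Phi-\theta\ln3H$ lies in $[0,1]$ and vanishes for $t\ge H$.

Run $\pi$ in $M$ from $(s_0,t_0)=(s,t)$. At most $H$ calls begin before time $H$, and all sums below are over these calls. For call $i$, let $s_i$, $t_i$, $D_i$ and $o_i$ be its state, time, margin and option. Let $\mathbb E_i$ denote expectation given the history at its start. Set $U_i=U(s_i,t_i)$, with $U_{i+1}=0$ if call $i$ never ends. Put
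$$\hat r_i=\sum_kg(t_i+D_i+k)\,\hat\rho(k\mid s_i,o_i),\qquad b_i=\hat r_i+\delta+1500\zeta,\qquad q_i=\mathbb E_i(U_{i+1}-U_i)^2.$$

**One call.** We claim that
$$\mathbb E_i[U_{i+1}-U_i]\ge-b_i-\kappa q_i.\tag{13}$$
If $t_i+D_i\ge H$, then $U_i=0$ and the claim is trivial.

Otherwise $d=D_i+1\le H$. Let $p(s')$ be the smaller of the two probabilities of exit $s'$, and let $Y_{s'}$ be the conditional duration in $\hat M$. Equations (1) and (2) give
$$\Phi(s_i,t_i)\le\hat r_i+\delta+\sum_{s'}p(s')\Big[\mathbb E\hat V(s',t_i+D_i+Y_{s'})+\theta\ln d\Big]+\Big(1-\sum_{s'}p(s')\Big)\theta\ln d.$$
For each $s'$ with $p(s')>0$, bound the bracket by Lemma 3. Take $X$ to be the conditional duration in $M$, $v(x)=\hat V(s',\max\{t_i+x,0\})$, and $c=\Phi(s_i,t_i)$. Then $u(X)=\Phi(s',t_i+X)$. On the remaining probability mass of $M$, the next value of $\Phi$ is at least $\theta\ln3H\ge\theta\ln d$. This proves (13).

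**Summing the variances.** Let $\mathcal B=\mathbb E\sum_ib_i$ and $\mathcal S=\mathbb E\sum_iq_i$. Since $0\le U_i\le1$, (13) implies
$$\mathbb E_i[U_{i+1}^2-U_i^2]=q_i+2U_i\,\mathbb E_i[U_{i+1}-U_i]\ge(1-2\kappa)q_i-2b_i.$$
The final value of $U$ is zero and $\kappa\le1/4$, so summing gives $\mathcal S\le4\mathcal B$. Summing (13) then gives $U_0\le(1+4\kappa)\mathcal B$. Therefore
$$\mathcal B\ge U_0-4\kappa\ge\hat V(s,t)-\theta\ln3H-4\kappa.\tag{14}$$

**The true rewards.** The function $k\mapsto g(t_i+D_i+k)$ is a nonnegative combination of the indicators $\mathbf 1\{k\le x\}$ with $0\le x<H$, of total weight at most $1$. Apply (3) to $\rho-\hat\rho$, using $\hat R_\gamma\le R_\gamma+\delta$ and $A\ge1$. Together with Assumptions 1 and 2, this gives
$$\bar r(s_i,o_i,t_i)\ge\bar r(s_i,o_i,t_i+D_i)\ge\hat r_i-2\eta R_\gamma(s_i,o_i)-2A\delta.$$
Moreover,
$$\mathbb E\sum_iR_\gamma(s_i,o_i)\le2\,\mathbb E\sum_i\gamma^{t_i-t_0}R_\gamma(s_i,o_i)\le2V_\gamma^*(s)\le1.$$
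Combining these bounds with (14),
$$V^\pi(s,t)\ge\hat V(s,t)-\theta\ln3H-4\kappa-2\eta-H(\delta+2A\delta+1500\zeta).$$
Finally, $\theta\ln3H+4\kappa=O(\eta\ell\log H)$ and $H\zeta\le\eta+2AH\delta$. ∎

### A.5 Proof of Theorem 1

Scale the rewards so that $V_{\max}=1/4$. For small absolute constants $c_1$ and $c_2$, set
$$\eta=\frac{c_1\varepsilon}{\log^2(H/\varepsilon)},\qquad\delta_0=\frac{c_2\varepsilon}{H\log(H/\varepsilon)},\qquad\delta=6\delta_0.$$
Take $\Omega$ from Lemma 1. It has the stated size. Choose first $c_1$ and then $c_2$ small enough that $\kappa\le1/4$, $\delta\le1/(6H)$, and the error term in Lemma 4 is at most $\varepsilon/8$.

**Fitting an SMDP.** Let $N=H\lceil\log_2(2/\delta_0)\rceil$, so that $2\gamma^N\le\delta_0$. The planner builds $\hat M$ with the stored exit probabilities. For each exit it finds a duration law on $\{1,\dots,N\}$. For each state–option pair it finds a nonnegative reward profile on $\{0,\dots,N\}$. In both cases it requires the real and imaginary parts of the transforms to match the stored numbers to within $3\delta_0$ on $\Omega$.

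These are linear programs of polynomial size. They are feasible even with tolerance $2\delta_0$:

- For durations, take the law of $\min\{K,N\}$. This changes each $\varphi_z$ by at most $2\gamma^N$.
- For rewards, move each $\rho(k)$ with $k>N$ to time $N$, multiplied by $\gamma^{k-N}$. This preserves $R_\gamma$. For $|z|=\gamma^2$, it changes $R_z$ by at most $2\gamma^NR_\gamma\le\delta_0$.

The spare tolerance allows the coefficients to be rounded to $O(\log(H/\varepsilon))$ bits. A duration program can be infeasible only for an exit that is impossible in $M$, and there the planner may use any law. Since $3\sqrt2+1<6$, the SMDPs $M$ and $\hat M$ are $\delta$-close.

**Normalization.** The rows of $T_\gamma$ and $\hat T_\gamma$ differ by at most $2\delta$ in $\ell_1$ norm, and $1-\gamma\ge1/(2H)$. The discounted Bellman operator is a $\gamma$-contraction, so
$$\|\hat V^*_\gamma-V^*_\gamma\|_\infty\le2H\big(\delta+2\delta\cdot\tfrac14\big)=3H\delta.$$
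Halving $c_2$ if necessary makes this at most $1/4$. Both SMDPs then have optimal $\gamma$-discounted value at most $1/2$.

**Planning.** The planner computes $\hat V$ from (1) and returns the fast-clock policy $\pi$. This takes polynomial time. Lemma 4 gives
$$V^*\ge V^\pi\ge\hat V-\varepsilon/8.$$
Applying Lemma 4 with $M$ and $\hat M$ exchanged gives $\hat V\ge V^*-\varepsilon/8$. Hence $|\hat V-V^*|\le\varepsilon/8$ and $V^\pi\ge V^*-\varepsilon/4=V^*-\varepsilon V_{\max}$. ∎

### A.6 Proof of Theorem 2

Let $E\subseteq\mathbb R^H$ be the span of $1,f_1,\dots,f_m$. Suppose $\mu\ne0$ is orthogonal to $E$. Its positive and negative parts, divided by $\|\mu\|_1/2$, are laws with the same statistics. So every partial sum of $\mu$ has absolute value at most $\varepsilon\|\mu\|_1/2$, and hence $|\mu(x)|\le\varepsilon\|\mu\|_1$ for all $x$.

By the duality of $\ell_1$ and $\ell_\infty$, each $x\in\{1,\dots,H\}$ therefore has some $\psi_x\in E$ with
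$$|\psi_x(k)-\mathbf 1\{k=x\}|\le\varepsilon\qquad(1\le k\le H).$$

**(a)** Alon [2009] proves the following. If a real $H\times H$ matrix has diagonal entries of absolute value at least $1/2$ and other entries of absolute value at most $\varepsilon$, where $1/(2\sqrt H)\le\varepsilon<1/4$, then its rank is at least $c\log H/(\varepsilon^2\log(1/\varepsilon))$. The matrix $(\psi_x(k))$ satisfies these hypotheses and has rank at most $m+1$.

**(b)** Let $q=m+1$, and suppose that $H\ge2q+2$. We use two classical facts [Borwein and Erdélyi, 1995].

1. A nonzero real combination of the functions $k^a\lambda^k$, with $\lambda>0$ and $0\le a<m_\lambda$, has fewer than $\sum_\lambda m_\lambda$ real zeros.
2. Suppose every nonzero member of a $(q-1)$-dimensional space of continuous functions on $\mathbb R$ has at most $q-2$ zeros. Then, on a finite set of at least $q$ points, the error of a best uniform approximation from that space attains its maximum modulus with alternating signs at $q$ points.

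Remove from the basis of $E$ one function whose power $a$ is largest for its $\lambda$. Approximate it on $\{1,\dots,H\}$ by the span of the others. By the first fact, the error is nonzero and the second fact applies. Normalizing the error gives $\chi\in E$ with $\|\chi\|_\infty=1$ that alternates between $+1$ and $-1$ at points $x_1<\dots<x_q$.

Since $H\ge2q+2$, there are two consecutive points $p,p+1$ that are not among the $x_i$. The function $f=2(\psi_p-\psi_{p+1})$ satisfies
$$|f(x_i)|\le4\varepsilon<1,\qquad f(p)>1,\qquad f(p+1)<-1.$$
So one of $\chi+f$ and $\chi-f$ alternates strictly in sign on the $q+2$ points $\{x_1,\dots,x_q,p,p+1\}$. Viewed as a function on $\mathbb R$, it has at least $q+1$ zeros, contradicting the first fact. Hence $H\le2q+1$, that is, $m\ge(H-3)/2$. ∎
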